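\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\pl}{\underline{p}}
\newcommand{\pu}{\bar{p}}

\title{Writing Memristive Neural Networks\\ from Output Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network can be built in hardware from crossbar arrays of memristors, whose conductances act as its weights. Heidema, van Waarde and Besselink proved that these weights can be steered to desired values when the currents in all hidden layers are measured. In this paper, we remove the hidden sensors. We use their ideal circuit model, with one switch per memristor, a known activation function, and unknown memristor characteristics that obey known bounds. We show (1) that, if the activation function has no scaling symmetry near the origin, all $N$ weights can be steered to within $\epsilon$ of any realizable target with $N\log_2(1/\epsilon)+O(N)$ one-bit comparisons at the outputs, for fixed depth and bounded initial flux error, (2) that, in the worst case, no deterministic controller saves more than $O(N)$ bits, even if it can query all internal states, and (3) that the condition on the activation function cannot be dropped. For activation functions with positive slope at the origin, we determine exactly which targets can be written. The results are applied to the hyperbolic tangent and to a network whose function does not determine its weights.
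\end{abstract}

\begin{IEEEkeywords}
Artificial neural networks, memristors, crossbar arrays, output feedback, quantized measurements, writing.
\end{IEEEkeywords}

\section{INTRODUCTION}
Much of the energy needed to evaluate an artificial neural network on a digital computer is spent on moving its weights to the processor. Analog hardware avoids this by computing where the weights are stored. A suitable storage element is the memristor \cite{Chua}, whose conductance, called its memductance, depends on the voltage it has seen in the past. A crossbar array of memristors multiplies a vector by a matrix, and a cascade of such arrays with nonlinear amplifiers in between forms a neural network \cite{Bayat}.

Before this circuit can be used, trained weights have to be written into it. In practice, one alternates programming pulses with measurements of the device being tuned \cite{Alibart}. Heidema, van Waarde and Besselink gave a rigorous treatment for a general class of memristors, first for one array \cite{HWB24} and then for multilayer networks \cite{HWB25}. Their writing theorem \cite[Thm.~3]{HWB25} shows that a proportional controller reaches any accuracy in finite time. The controller needs exact measurements of the current into every hidden neuron, and the theorem does not bound the number of measurements.

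What the outputs alone reveal has been studied for networks with fixed weights. Symmetries of the activation function are a basic obstruction to recovering a network from its function \cite{Sussmann,Fefferman,VB}. Vanelli and Hendrickx \cite{VH} proved that exciting the sources and measuring the sinks gives generic local identifiability for almost all analytic nonlinearities through the origin. For resistor networks, Nguyen and Vu \cite{NV} analyze the changes in conductance that the terminals cannot detect. These works do not treat weights that move while they are measured and that respond to pulses in an unknown way.

This leaves open whether a memristive neural network can be written without hidden sensors, and at what cost. Our approach rests on the fact that a memristor integrates the voltage across it. The memristors behind a hidden neuron can therefore serve as sensors for that neuron, even though their characteristics are unknown. Within the ideal model of \cite{HWB25}, our contributions are the following.

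(1) Suppose that the activation function is not self-similar near the origin (Definition~\ref{def:ss}). Then all $N$ weights can be read, and written to any realizable target, with accuracy $\epsilon$ from $N\log_2(1/\epsilon)+O(N)$ one-bit comparisons at the outputs. This holds for all widths and all initial states. The implied constant depends on the depth, the activation function, the device and voltage bounds and, for writing, the initial flux error.

(2) For writing, this number is optimal in the worst case up to the term $O(N)$, even among deterministic controllers that may ask arbitrary yes/no questions about the state.

(3) For every self-similar activation function, some writing problems cannot be solved from the outputs. If the slope at the origin is positive, we characterize the targets that can be written.

(4) Under the condition in (1), a comparator with a sufficiently small dead zone, independent of $\epsilon$, is enough to write all layers but the last with accuracy $\epsilon$.

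Sections~\ref{sec:model} and~\ref{sec:problem} present the model and the problems. Section~\ref{sec:sensing} shows how to sense a hidden neuron. Reading is treated in Section~\ref{sec:reading} and writing, including the main result Theorem~\ref{thm:write}, in Section~\ref{sec:writing}. Two applications and the conclusions follow in Sections~\ref{sec:app} and~\ref{sec:concl}.

\textit{Notation}: We write $[n]=\{1,\ldots,n\}$, $\mathbf{1}$ for a vector of ones, $\|\cdot\|$ for the maximum norm, and $\log$ for the logarithm to base $2$. Inequalities between vectors are entrywise.

\section{MEMRISTIVE NEURAL NETWORKS}\label{sec:model}
\subsection{Circuit model}
We refer to \cite{HWB25} for the derivation of the model. There are $L\geq2$ crossbar arrays and $n_\ell$ neurons in layer $\ell\in\{0,\ldots,L\}$. Neuron $(\ell,k)$ is \emph{hidden} if $1\leq\ell<L$. Memristor $e=(\ell,k,j)$ belongs to layer $\ell$ and leads from neuron $(\ell-1,j)$ to neuron $(\ell,k)$. It has a flux $\varphi_e\in\R$, a memductance $W_e(\varphi_e)$, and a switch $S_e\in\{0,1\}$, where $1$ means closed. Let $\cE$ be the set of memristors and $N=|\cE|$. With input voltages $P^0=u$ and outputs $y=P^L$, the dynamics are
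\begin{equation}\label{eq:model}
\begin{aligned}
\dot\varphi_e&=S_eP^{\ell-1}_j, \qquad P^\ell_k=\sigma(\bar J^\ell_k),\\
\bar J^\ell_k&=\sum_{j=1}^{n_{\ell-1}}S_eW_e(\varphi_e)P_j^{\ell-1},\qquad e=(\ell,k,j).
\end{aligned}
\end{equation}
The memductances are collected in the vector $W(\varphi)$. The following assumptions hold throughout.

\begin{assumption}\label{as:sigma}
The function $\sigma$ is of class $C^1$, odd, strictly increasing, and Lipschitz with constant $\eta$.
\end{assumption}

\begin{assumption}\label{as:W}
Each $W_e:\R\to[a,b]$ is strictly increasing and Lipschitz with constant $\beta$, where $0<a<b$.
\end{assumption}

These are the assumptions of \cite{HWB25}, where $a$ and $b$ are called $W_{\min}$ and $W_{\max}$. We allow the memristors to differ from each other.

\subsection{Settings and paths}
We impose a voltage bound $\|u\|\leq\bar u$, with $0<\bar u<\infty$ unless stated otherwise. If no bound is prescribed, any value of $\bar u$ can be used in our algorithms. A \emph{setting} is a pair $s=(u,S)$ with $\|u\|\leq\bar u$, and a \emph{pulse} applies one setting for a finite time.

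At each instant, the currents and voltages in \eqref{eq:model} depend only on $w=W(\varphi)$ and $s$. We denote them by $\bar J^\ell_k(w,s)$ and $P^\ell_k(w,s)$. Induction on $\ell$ shows that, for $u\geq0$, they are nonnegative and nondecreasing in $w$, $u$ and $S$. It also shows that replacing $u$ by $\|u\|\mathbf 1$ does not decrease their absolute values.

As in \cite{HWB25}, a \emph{path} to neuron $(\ell,k)$ selects one neuron in each of the layers $0,\ldots,\ell$ and ends in $(\ell,k)$. It is \emph{complete} if $\ell=L$. The \emph{path setting with amplitude $x$} applies the voltage $x$ to the first neuron of the path, grounds the other inputs, and closes only the switches on the path. If the memductances on the path are $w_1,\ldots,w_\ell$, the voltage at its end is $G_\ell(x;w_1,\ldots,w_\ell)$, where
\[
G_0=x,\qquad G_\ell=\sigma(w_\ell G_{\ell-1}).
\]
For $x>0$, this voltage is strictly increasing in each argument. For $x=\bar u$, it thus lies between the positive numbers
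\[
\pl=\min_{0\leq\ell\leq L}G_\ell(\bar u;a\mathbf 1),\qquad \pu=\max_{0\leq\ell\leq L}G_\ell(\bar u;b\mathbf 1).
\]
Let $|x|\leq\bar u$ and $w,w'\in[a,b]^\ell$. The differences $d_\ell=|G_\ell(x;w)-G_\ell(x;w')|$ satisfy $d_0=0$ and $d_\ell\leq\eta b\,d_{\ell-1}+\eta\pu\|w-w'\|$. Hence
\begin{equation}\label{eq:A}
d_\ell\leq A\|w-w'\|,\qquad A:=L\eta\pu\max\{1,\eta b\}^L.
\end{equation}

\section{PROBLEM STATEMENT}\label{sec:problem}
We call $\sigma,\eta,\beta,a,b,\bar u$ and $L$ the \emph{parameters}. They are known, as are the widths $n_\ell$. The \emph{circuit}, by which we mean the functions $W_e$ together with the initial state $\varphi(0)$, is unknown.

A \emph{controller} is a deterministic rule that chooses each pulse on the basis of the output $y$ observed so far. It has to stop after finitely many pulses, after which $u=0$. Our controllers use the output only through \emph{comparisons}. A comparison returns one bit, which is $1$ if a sample $y_k(t)$ exceeds a reference and $0$ otherwise. The reference is either a chosen threshold or the preceding sample. An experiment is \emph{non-invasive} if it ends in the state in which it started.

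\begin{problem}[Reading from outputs]\label{pr:read}
Given $\epsilon>0$, find a controller that, for every circuit, is non-invasive and returns $\hat w$ with $\|\hat w-W(\varphi(0))\|\leq\epsilon$.
\end{problem}

A target $M\in(a,b)^\cE$ is \emph{realizable} in a circuit if $M=W(\hat\varphi)$ for some $\hat\varphi$. We then call $R=\|\varphi(0)-\hat\varphi\|$ the \emph{initial flux error}. It is not known to the controller.

\begin{problem}[Writing from outputs]\label{pr:write}
Given $M\in(a,b)^\cE$ and $\epsilon>0$, find a controller that, for every circuit in which $M$ is realizable, stops with $\|W(\varphi)-M\|\leq\epsilon$.
\end{problem}

The algorithms of \cite{HWB25} do not apply to these problems, because they compute a memductance as $\bar J^\ell_k/\sigma(\bar J_j^{\ell-1})$ from internal currents. An output sample instead depends on a whole path of unknown memductances. We will extract from it information of the following kind.

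\begin{definition}
Let $\xi\geq0$. A bit is a \emph{$\xi$-sign} of $x\in\R$ if either it is $1$ and $x\geq-\xi$, or it is $0$ and $x\leq\xi$.
\end{definition}

A $\xi$-sign of $x$ is a $(\xi+|x-x'|)$-sign of $x'$, and its complement is a $\xi$-sign of $-x$. Moreover, suppose that an interval containing $x$ is bisected repeatedly, using $\xi$-signs of $x$ minus the midpoint. Then $x$ stays within distance $\xi$ of the current interval.

\section{SENSING}\label{sec:sensing}
Let $\Phi^t_s$ be the flow of \eqref{eq:model} under the setting $s$, and let $s+e$ be the setting $s$ with the switch of $e$ closed. The first lemma, proved in Appendix~\ref{ap:pulse}, shows how to change one flux and no other. It combines the time reversal behind \cite[Lemma~1]{HWB25} with a switch that is closed in one direction only.

\begin{lemma}\label{lem:pulse}
The following statements hold for all $t\in\R$.
\begin{enumerate}
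\item The map $\Phi_s^t$ is a bijection of $\R^\cE$ that preserves volume, and $\Phi^{-t}_{(u,S)}=\Phi^t_{(-u,S)}$. Hence it is realized by a pulse of length $|t|$.
\item Let $e=(\ell,k,j)$, and let all switches in layers $\ell,\ldots,L$ be open in $s$. Then $\Psi^t_{e,s}:=\Phi_s^{-t}\circ\Phi^t_{s+e}$ adds
\begin{equation}\label{eq:Delta}
\Delta(t)=\int_0^tP_j^{\ell-1}\big(W(\Phi_s^\tau(\varphi)),s\big)\,d\tau
\end{equation}
to $\varphi_e$ and leaves all other fluxes unchanged. The number $\Delta(t)$ depends only on the fluxes in layers $1,\ldots,\ell-1$. The inverse of $\Psi^t_{e,s}$ also consists of two pulses, and it subtracts $\Delta(t)$ from $\varphi_e$.
\end{enumerate}
\end{lemma}

To sample the output, we use the block signal of \cite[Thm.~1]{HWB25}. That is, we apply $\Phi_s^t$ for $t=-1,2,-1$ and sample halfway through the second pulse. At that instant and at the end, the state equals the starting state $\varphi$. This provides $P^L_k(W(\varphi),s)$ non-invasively.

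We can now compare two voltages of a hidden neuron. As in a dual-slope converter \cite{HH}, we integrate one voltage upwards and the other downwards. Here the integrator is a memristor of the next layer.

\begin{lemma}\label{lem:probe}
Let $(\ell,k)$ be a hidden neuron, and let $s_1,s_2$ be settings in which all switches in layers $\ell+1,\ldots,L$ are open. Put $v_i=P^\ell_k(W(\varphi),s_i)$, where $\varphi$ is the present state. For all $r\in[0,1]$ and $\xi>0$, a $\xi$-sign of $v_1-rv_2$ can be obtained non-invasively with one comparison and $14$ pulses of length at most $2$.
\end{lemma}

\begin{proof}
For a fixed setting, all voltages are bounded and Lipschitz as functions of $w\in[a,b]^\cE$. Hence the functions $t\mapsto P^\ell_k(W(\Phi^t_{s_i}(\varphi)),s_i)$ have a Lipschitz constant $K>0$ that does not depend on the circuit. For path settings, \eqref{eq:A} gives $K=A\beta\pu$.

Call $e'=(\ell+1,1,k)$ the \emph{probe}, let $h=\min\{1,\xi/K\}$, and put
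\[
\Theta=\big(\Psi^{rh}_{e',s_2}\big)^{-1}\circ\Psi^h_{e',s_1}.
\]
By Lemma~\ref{lem:pulse}, $\Theta$ changes only $\varphi_{e'}$. By \eqref{eq:Delta}, the amount $D$ that it adds satisfies
\begin{equation}\label{eq:D}
|D-h(v_1-rv_2)|\leq\tfrac12Kh^2+\tfrac12K(rh)^2\leq Kh^2.
\end{equation}
Fix a complete path through $e'$ with amplitude $\bar u$. Let $Y(x)$ be its output when $x$ has been added to $\varphi_{e'}$. The function $Y$ is unknown, but it is strictly increasing. Sample $Y(0)$, apply $\Theta$, sample $Y(D)$, and apply $\Theta^{-1}$. This takes $3+4+3+4$ pulses and restores the state. Comparing the two samples gives a $0$-sign of $D/h$, which is a $\xi$-sign of $v_1-rv_2$ by \eqref{eq:D}.
\end{proof}

\section{READING}\label{sec:reading}
Lemma~\ref{lem:probe} gives access to ratios such as $\sigma(wp)/\sigma(wp')$. These ratios determine $w$ unless $\sigma$ has the following symmetry.

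\begin{definition}\label{def:ss}
The function $\sigma$ is \emph{self-similar} if there are $c>1$, $d>0$ and $x_1>0$ such that
\begin{equation}\label{eq:ss}
\sigma(cx)=d\,\sigma(x)\quad\text{for all }|x|\leq x_1.
\end{equation}
\end{definition}

\begin{remark}\label{rem:lin}
Let $\sigma'(0)>0$, and let \eqref{eq:ss} hold for some positive $c\neq1$. Differentiating at $0$ gives $d=c$. Thus $\sigma(x)/x$ is unchanged when $x\in(0,x_1]$ is multiplied by $\min\{c,1/c\}$. Iterating gives $\sigma(x)=\sigma'(0)x$ on $[0,x_1]$. For such $\sigma$, self-similar therefore means exactly linear near $0$. In particular, the hyperbolic tangent and the scaled sigmoid used in \cite{HWB25} are not self-similar.
\end{remark}

For $p\in(0,\pl]$, define $r^\ell_p:[a,b]\to[0,1]$ by
\[
r_p^\ell(w)=\frac{\sigma(wp)}{\sigma(w\pl)}\quad(\ell<L),\qquad r_p^L(w)=\frac{\sigma(wp)}{\sigma(b\pl)}.
\]
Finitely many of these functions suffice, as is shown in Appendix~\ref{ap:sep}.

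\begin{lemma}\label{lem:sep}
Suppose that $\sigma$ is not self-similar. There are a finite set $\cP\subset(0,\pl]$ and $\mu,\rho\in(0,1]$, depending only on the parameters, such that for all $\ell\in[L]$ and $m,w\in[a,b]$:
\begin{enumerate}
\item for some $p\in\cP$, we have $|(r_p^\ell)'|\geq\mu$ on the interval $[m-\rho,m+\rho]\cap[a,b]$;
\item if $|w-m|\geq\rho/2$, then $|r^\ell_p(w)-r^\ell_p(m)|\geq\mu$ for some $p\in\cP$.
\end{enumerate}
\end{lemma}

With these constants, put
\[
\Gamma=\max\Big\{1,\frac{12A}{\mu\,\sigma(a\pl)}\Big\},\qquad B=1+|\cP|\Big\lceil\log\frac4\mu\Big\rceil .
\]
We can then compare a single memductance with a chosen level, without knowing anything about the later layers.

\begin{lemma}\label{lem:test}
Suppose that $\sigma$ is not self-similar, and let $0<\delta\leq\rho$. Consider a path whose last memristor lies in layer $\ell$ and has memductance $w$. Suppose that the preceding memductances on the path are within $\delta/\Gamma$ of known numbers $m_1,\ldots,m_{\ell-1}\in[a,b]$. Then, for each $m\in\R$, a $(\delta/4)$-sign of $w-m$ can be obtained non-invasively
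\begin{enumerate}
\item with at most one comparison, provided that $|w-m|\leq\rho$ (the \emph{short test});
\item with at most $B$ comparisons in general (the \emph{full test}).
\end{enumerate}
\end{lemma}

\begin{proof}
If $m\notin[a,b]$, the sign is known in advance, so let $m\in[a,b]$. Put $\xi=A\delta/\Gamma$. For $p\in(0,\pl]$, the intermediate value theorem gives an amplitude $x_p\in(0,\bar u]$ with $G_{\ell-1}(x_p;m_1,\ldots,m_{\ell-1})=p$. Let $v_p$ be the actual voltage at the end of the path for this amplitude. By \eqref{eq:A},
\[
|v_p-\sigma(wp)|\leq\xi .
\]
Let $r\in[0,1]$. If $\ell<L$, Lemma~\ref{lem:probe} gives a $\xi$-sign of $v_p-rv_{\pl}$, which is a $3\xi$-sign of $\sigma(wp)-r\sigma(w\pl)$. If $\ell=L$, then $v_p$ is an output. A threshold comparison then gives a $\xi$-sign of $v_p-r\sigma(b\pl)$, which is a $2\xi$-sign of $\sigma(wp)-r\sigma(b\pl)$. Both $\sigma(w\pl)$ and $\sigma(b\pl)$ are at least $\sigma(a\pl)$, and $3\xi/\sigma(a\pl)\leq\mu\delta/4$. In either case, one comparison therefore yields
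\begin{equation}\label{eq:rsign}
\text{a $(\mu\delta/4)$-sign of } r^\ell_p(w)-r .
\end{equation}

For the short test, choose $p$ for $m$ as in Lemma~\ref{lem:sep}.1 and take $r=r_p^\ell(m)$. By the mean value theorem, $r^\ell_p(w)-r=\lambda(w-m)$, where $|\lambda|\geq\mu$ and $\lambda$ has the known sign of $(r_p^\ell)'(m)$. Return the bit \eqref{eq:rsign} if this sign is positive, and its complement otherwise.

For the full test, use \eqref{eq:rsign} to bisect $[0,1]$ exactly $\lceil\log(4/\mu)\rceil$ times for each $p\in\cP$. The midpoint $\hat r_p$ of the final interval satisfies
\[
|r_p^\ell(w)-\hat r_p|\leq\mu/8+\mu\delta/4\leq3\mu/8 .
\]
Choose $\hat w\in[a,b]$ with $|r_p^\ell(\hat w)-\hat r_p|\leq3\mu/8$ for all $p\in\cP$. This is possible because $w$ is such a point. Then $|r^\ell_p(w)-r^\ell_p(\hat w)|<\mu$ for all $p\in\cP$, so $|w-\hat w|<\rho/2$ by Lemma~\ref{lem:sep}.2. If $|\hat w-m|\geq\rho/2$, then $w-m$ has the sign of $\hat w-m$. Otherwise $|w-m|<\rho$, and we finish with the short test.
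\end{proof}

Since Lemma~\ref{lem:test} needs a higher accuracy in the earlier layers, we work with the tolerances
\[
\delta_\ell=\rho\,\epsilon\,\Gamma^{\ell-L},\qquad\ell\in[L].
\]
For $\epsilon\leq1$, they satisfy $\delta_\ell\leq\min\{\rho,\epsilon\}$ and $\delta_\kappa\leq\delta_\ell/\Gamma$ for $\kappa<\ell$. Moreover,
\begin{equation}\label{eq:short}
\lceil\log(\rho/\delta_\ell)\rceil\leq\log(1/\epsilon)+L\log\Gamma+1 .
\end{equation}

\begin{theorem}\label{thm:read}
Suppose that $\sigma$ is not self-similar, and let $0<\epsilon\leq1$. Problem~\ref{pr:read} can be solved with at most $N(\log(1/\epsilon)+C_0)$ comparisons, where $C_0$ depends only on the parameters.
\end{theorem}

\begin{proof}
We read layer $\ell$ with accuracy $\delta_\ell$, for $\ell=1,\ldots,L$ in this order. The earlier estimates make Lemma~\ref{lem:test} applicable with $\delta=\delta_\ell$. For each memristor, bisect $[a,b]$ until the length is at most $\delta$, and return the midpoint. Its error is at most $\delta/2+\delta/4$.

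While the length exceeds $\rho$, use full tests. Their number is bounded in terms of the parameters. Afterwards, each midpoint is within $\rho/2+\delta/4\leq\rho$ of the memductance, so short tests can be used. Their number is bounded by \eqref{eq:short}.
\end{proof}

\section{WRITING}\label{sec:writing}
Whereas \cite{HWB25} writes the last layer first, we go forwards, so that the finished layers supply known voltages to the next one. This order is possible because, by Lemma~\ref{lem:pulse}, the finished layers are restored after every use.

Consider $e=(\ell,k,j)$. Fix a path to neuron $(\ell-1,j)$, and let $s$ be its path setting with amplitude $\bar u$. If $\Psi^t_{e,s}$ were applied, the memductance of $e$ would become
\[
w(t)=W_e(\varphi_e+\Delta(t)),\qquad t\in\R .
\]
By \eqref{eq:Delta}, $\pl\leq\Delta'\leq\pu$. Hence $w(\cdot)$ is increasing and Lipschitz with constant $\Lambda=\beta\pu$. The experiment $\textsc{Test}(t,m)$ applies $\Psi^t_{e,s}$, runs a test of Lemma~\ref{lem:test} for $e$ with level $m$, and applies the inverse of $\Psi^t_{e,s}$. The test uses the fixed path extended by $e$, with the target values on this path as $m_1,\ldots,m_{\ell-1}$. As the experiment is non-invasive, all trials concern the same function $w(\cdot)$. We can thus search for $t$ by the classical method of doubling and bisection \cite{BY}.

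\begin{algorithm}[ht]
\caption{Writing all layers from output comparisons}\label{alg}
\begin{algorithmic}[1]
\For{$\ell=1,\ldots,L$ and each memristor $e$ in layer $\ell$}
\State Set $\delta=\delta_\ell$ and fix $s$ as above
\State Let $t_+$ be the first $t=1,2,4,\ldots$ for which the full $\textsc{Test}(t,M_e-\delta/2)$ returns $1$
\State Let $t_-$ be the first $t=-1,-2,-4,\ldots$ for which the full $\textsc{Test}(t,M_e+\delta/2)$ returns $0$
\While{$\Lambda(t_+-t_-)>\delta/4$}
\State Set $t=(t_++t_-)/2$
\State Run $\textsc{Test}(t,M_e)$, short if $\Lambda(t_+-t_-)\leq\rho/4$ and full otherwise
\State Set $t_+=t$ if it returns $1$, and $t_-=t$ otherwise
\EndWhile
\State Apply $\Psi^{t_+}_{e,s}$
\EndFor
\end{algorithmic}
\end{algorithm}

Our main result is the following. It is proved in Appendix~\ref{ap:write}.

\begin{theorem}\label{thm:write}
Suppose that $\sigma$ is not self-similar. For every $M\in(a,b)^\cE$ and $0<\epsilon\leq1$, Algorithm~\ref{alg} solves Problem~\ref{pr:write}. On a circuit with initial flux error $R$, it uses at most
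\begin{equation}\label{eq:Q}
Q=N\big(\log(1/\epsilon)+C\log(2+R)\big)
\end{equation}
comparisons, where $C$ depends only on the parameters. It applies at most $20Q$ pulses, each of length at most $H=2\max\{1,R/\pl\}$.
\end{theorem}

\begin{remark}
The controller of \cite[Thm.~3]{HWB25} can need of the order of $1/\epsilon$ real-valued measurements for one memristor. In layer $1$, its gain condition limits each flux step to $|M_e-W_e(\varphi_e)|/\beta$. Crossing a flux interval of length $1$ on which this error lies in $(\epsilon,2\epsilon]$ thus takes at least $\beta/(2\epsilon)$ steps. On the other hand, that controller uses pulses of one fixed length and does not need the value of $a$. If hidden currents are measured, as they are there, the tests in Algorithm~\ref{alg} can be replaced by direct readings, and no condition on self-similarity is needed.
\end{remark}

The leading term in \eqref{eq:Q}, including its coefficient, cannot be improved by any choice of sensors. The proof is a volume argument of the kind used in control under data-rate constraints \cite{TM}.

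\begin{theorem}\label{thm:lower}
For every $M\in(a,b)^\cE$, there are $\epsilon_1>0$ and functions $W_e$ satisfying Assumption~\ref{as:W}, with $W(0)=M$, for which the following holds. Let $R>0$ and $0<\epsilon\leq\epsilon_1$. Consider a deterministic controller that knows $W$ and $R$, and that obtains all further information from at most $Q'$ arbitrary yes/no questions about the state trajectory. If it achieves $\|W(\varphi)-M\|\leq\epsilon$ whenever $\|\varphi(0)\|\leq R$, then
\[
Q'\geq N\log(\beta R/\epsilon).
\]
\end{theorem}

\begin{proof}
Choose $\epsilon_1$ such that $[M_e-\epsilon_1,M_e+\epsilon_1]\subset(a,b)$ for all $e$. Let $W_e(x)=M_e+\beta x$ for $|x|\leq\epsilon_1/\beta$, and extend $W_e$ so that Assumption~\ref{as:W} holds. The acceptable final states form a cube of volume $(2\epsilon/\beta)^N$.

There are at most $2^{Q'}$ complete sequences of answers, and each determines a finite sequence of pulses. By Lemma~\ref{lem:pulse}, the initial states that one such sequence maps into the cube have volume $(2\epsilon/\beta)^N$. These sets must cover $[-R,R]^\cE$, so $2^{Q'}(2\epsilon/\beta)^N\geq(2R)^N$.
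\end{proof}

We next turn to the condition on $\sigma$. It excludes, for example, amplifiers that are exactly linear for small signals and then saturate. To cover these as well, define
\begin{align*}
x_0&=\sup\{x\geq0:\sigma\text{ is linear on }[0,x]\},\\
z^\ell_k(w)&=\sup\nolimits_s\bar J^\ell_k(w,s),
\end{align*}
where $s$ ranges over all settings. Both numbers may be infinite.

\begin{theorem}\label{thm:iff}
The following statements hold, also if controllers may measure the whole output signal exactly.
\begin{enumerate}
\item If $\sigma$ is self-similar, then for all $L\geq2$, all widths and all $\beta$, there are $a,b,\bar u,M$ and $\epsilon$ for which Problem~\ref{pr:write} has no solution.
\item Let $\sigma'(0)>0$. Fix any widths, any values of the other parameters, allowing $\bar u=\infty$, and any $M\in(a,b)^\cE$. Then Problem~\ref{pr:write} has a solution for every $\epsilon>0$ if and only if $x_0<\infty$ and $z^\ell_k(M)\geq x_0$ for every hidden neuron $(\ell,k)$. In that case, comparisons suffice.
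\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{ap:iff}. By Theorems~\ref{thm:write} and~\ref{thm:iff}.1, all writing problems with activation function $\sigma$ are solvable if and only if $\sigma$ is not self-similar. The criterion in Theorem~\ref{thm:iff}.2 asks that every hidden neuron of the target network can be driven to the edge of its linear range. The negative statements use that the functions $W_e$ are unknown and may differ.

Finally, Lemma~\ref{lem:probe} compares two samples that are very close. This can be avoided by letting the probe accumulate the difference over many cycles. A \emph{$\nu$-comparator} takes one sample $y_k(t)$ and a threshold $\theta$, and returns an arbitrary $\nu$-sign of $y_k(t)-\theta$. The following result is proved in Appendix~\ref{ap:robust}.

\begin{theorem}\label{thm:robust}
Suppose that $\sigma$ is not self-similar. There is a controller that knows $\nu$, measures only through a $\nu$-comparator, and has the following property. For every circuit and realizable $M$, there are $\nu_0>0$ and $C_1$ such that, for all $0\leq\nu\leq\nu_0$ and $0<\epsilon\leq1$, it stops after at most $N(\log(1/\epsilon)+C_1)$ comparisons with
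\[
|W_e(\varphi_e)-M_e|\leq
\begin{cases}
\epsilon&\text{in layers }1,\ldots,L-1,\\
\max\{\epsilon,\Gamma\nu/A\}&\text{in layer }L.
\end{cases}
\]
It uses $O(\epsilon^{-2})$ pulses per comparison.
\end{theorem}

Since $\nu_0$ does not depend on $\epsilon$, the accuracy in the first $L-1$ layers is not limited by the resolution of the sensor.

\section{APPLICATIONS}\label{sec:app}
\subsection{Application 1 - the hyperbolic tangent}
Let $\sigma=\tanh$, as in the first example of \cite{HWB25}, and take $p=\pl/2$. The doubling formula for $\tanh$ gives
\[
r^\ell_p(w)=\tfrac12\big(1+\tanh^2(wp)\big),\qquad\ell<L .
\]
On all of $[a,b]$, this function and $r^L_p$ both have derivative at least
\[
\mu=\min\{1,\;p\tanh(ap)/\cosh^2(bp)\}.
\]
The short test is therefore valid for every level $m$ and can replace the full test, so the algorithm runs with $\rho=B=1$.

Fix $a,b,\beta,\bar u$ and $\eta=1$. Then $\bar u\leq\pu\leq\max\{1,\bar u\}$, and $\tanh(ax)/x$ is bounded away from zero on $(0,\max\{1,\bar u\}]$. Hence $|\log\pl|=O(L)$, and so $\log\Gamma=O(L)$. The count \eqref{eq:q} in Appendix~\ref{ap:write} now shows that
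\[
N\big(\log(1/\epsilon)+3\log(2+R)+O(L^2)\big)
\]
comparisons suffice. Although the signals may decay exponentially along a path, the overhead per weight is at most quadratic in the depth.

\subsection{Application 2 - weights that inference cannot distinguish}
Let $\sigma(x)=x/(1+|x|)$, which satisfies Assumption~\ref{as:sigma} and is not self-similar. Take $L=3$, one neuron per layer, and $\bar u=1$. For $u>0$ and closed switches,
\[
\frac1y=1+\frac1{w_3}+\frac1{w_2w_3}+\frac1{w_1w_2w_3u}.
\]
The weights $(3,1,2)$ and $(2,2,\tfrac32)$ thus both give $y=6u/(1+12|u|)$, and both give $y=0$ when a switch is open. No evaluation of the network function tells them apart.

Now apply Lemma~\ref{lem:probe} to the first hidden neuron, with amplitudes $\tfrac12$ and $1$ and with $r=\tfrac79$. The quantity $v_1-rv_2$ equals $\tfrac1{60}$ in the first network and $-\tfrac1{54}$ in the second. One output comparison with $\xi<\tfrac1{60}$ therefore distinguishes them. The memory of the devices reveals weights that the network function hides.

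\section{CONCLUSIONS}\label{sec:concl}
We have shown that the memristive neural networks of \cite{HWB25} can be read and written without hidden sensors, provided that the activation function is not self-similar. The memristors of each layer act as sensors for the layer before. Each additional bit of accuracy costs one output comparison per weight, and for writing no sensor can improve this rate. We have also shown that self-similarity is a real obstruction, and we have characterized the writable targets when $\sigma'(0)>0$.

The analysis relies on ideal flux-controlled memristors and on exact pulses and switching. Theorem~\ref{thm:robust} relaxes only the measurement. Errors in the pulses and devices with a voltage threshold remain to be studied.

\section{APPENDIX}
\subsection{Proof of Lemma~\ref{lem:pulse}}\label{ap:pulse}
Under a fixed setting, the vector field in \eqref{eq:model} is bounded and globally Lipschitz. Its flow thus exists for all $t\in\R$ and consists of homeomorphisms. As $\sigma$ is odd, replacing $u$ by $-u$ changes the sign of all voltages and hence of the vector field. This gives $\Phi^{-t}_{(u,S)}=\Phi^t_{(-u,S)}$.

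The derivatives of the fluxes in layer $\ell$ depend only on the fluxes in layers $1,\ldots,\ell-1$. Hence $\Phi^t_s$ translates each layer by a continuous function of the earlier layers. By Fubini's theorem, it preserves volume.

For the second statement, closing the switch of $e$ affects no voltage other than $P^\ell_k$, and this voltage feeds no closed switch. Therefore $\Phi^t_{s+e}(\varphi)$ and $\Phi^t_s(\varphi)$ differ only in coordinate $e$, where the difference is \eqref{eq:Delta}. The integrand in \eqref{eq:Delta} involves only layers $1,\ldots,\ell-1$. Under $s$, the flux $\varphi_e$ neither changes nor influences any other flux. Applying $\Phi_s^{-t}$ thus returns $\varphi$ with $\Delta(t)$ added to coordinate $e$. Since $\Delta(t)$ does not depend on $\varphi_e$, the inverse $\Phi^{-t}_{s+e}\circ\Phi^t_s$ subtracts it. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:sep}}\label{ap:sep}
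We first show that, for all $\ell$ and $m\in[a,b]$, some $p\in(0,\pl]$ has $(r^\ell_p)'(m)\neq0$. For $\ell=L$, this holds because $\sigma'$ cannot vanish on all of $(0,m\pl]$. For $\ell<L$, put $E(x)=x\sigma'(x)/\sigma(x)$ for $x>0$. Then
\[
(r_p^\ell)'(m)=\frac{r^\ell_p(m)}{m}\big(E(mp)-E(m\pl)\big).
\]
If this vanished for all $p$, then $E$ would be constant on $(0,m\pl]$. On this interval, $\sigma$ would be a multiple of a power of $x$, and so $\sigma$ would be self-similar.

By continuity and compactness, for each $\ell$ the interval $[a,b]$ is covered by finitely many relatively open sets, on each of which one function $|(r^\ell_p)'|$ has a positive lower bound. Choose $\rho\leq1$ such that $2\rho$ is smaller than a Lebesgue number of each of these covers. This proves the first statement.

Next, let $a\leq m<w\leq b$. The functions $r_p^L$ are strictly increasing, so they separate $m$ and $w$. For $\ell<L$, suppose that $r^\ell_p(w)=r^\ell_p(m)$ for all $p$. Then \eqref{eq:ss} holds with $c=w/m$, $d=\sigma(w\pl)/\sigma(m\pl)$ and $x_1=m\pl$, a contradiction. So every pair of distinct points is separated by some $r_p^\ell$, with a positive margin on a neighborhood of the pair. The pairs with $|w-m|\geq\rho/2$ form a compact set, so finitely many $p$ separate them all with a common margin.

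Let $\cP$ consist of all selected values of $p$, and let $\mu\in(0,1]$ be smaller than all of these bounds. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:write}}\label{ap:write}
The pass of Algorithm~\ref{alg} for $e$ has no net effect on any flux other than $\varphi_e$. It therefore suffices to show, by induction over the passes, that it ends with $|W_e(\varphi_e)-M_e|\leq\delta_\ell$. By the induction hypothesis, the earlier layers are within $\delta_\ell/\Gamma$ of their targets. Hence Lemma~\ref{lem:test} applies with $\delta=\delta_\ell$, and each full $\textsc{Test}(t,m)$ returns a $(\delta/4)$-sign of $w(t)-m$.

\emph{Termination and accuracy.} At the start of the pass, $\varphi_e=\varphi_e(0)$. Since $\Delta(0)=0$ and $\Delta'\geq\pl$, there is a $t_d$ with $w(t_d)=M_e$ and $|t_d|\leq R/\pl$. For $t\geq t_d$, we have $w(t)-(M_e-\delta/2)>\delta/4$, so the test in the first search returns $1$. Likewise, the test in the second search returns $0$ for $t\leq t_d$. Both searches thus end with $|t_\pm|\leq H$, after at most $1+\log H$ tests each. The bits they return imply
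\begin{equation}\label{eq:inv}
w(t_-)\leq M_e+\tfrac34\delta,\qquad w(t_+)\geq M_e-\tfrac34\delta .
\end{equation}
Whenever \eqref{eq:inv} holds, the Lipschitz bound on $w(\cdot)$ gives
\begin{equation}\label{eq:bracket}
|w(t)-M_e|\leq\tfrac34\delta+\Lambda(t_+-t_-),\qquad t\in[t_-,t_+].
\end{equation}
If $\Lambda(t_+-t_-)\leq\rho/4$, the right-hand side is at most $\rho$, so the short test is valid. Each test in the while loop therefore returns a $(\delta/4)$-sign of $w(t)-M_e$, and the update preserves \eqref{eq:inv}. The loop halves $t_+-t_-$, so it ends. At that point, \eqref{eq:bracket} gives $|w(t_+)-M_e|\leq\delta$. This completes the induction, and $\delta_\ell\leq\epsilon$.

\emph{Cost.} Initially $t_+-t_-\leq2H$, so the while loop runs at most $1+\log H+|\log(8\Lambda/\rho)|$ full tests. It then runs at most $\lceil\log(\rho/\delta_\ell)\rceil$ short tests. By \eqref{eq:short}, both the number of tests and the number of comparisons in the pass are at most
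\begin{equation}\label{eq:q}
\begin{aligned}
q={}&\log(1/\epsilon)+L\log\Gamma+1\\
&+B\big(3+3\log H+|\log(8\Lambda/\rho)|\big).
\end{aligned}
\end{equation}
This is at most $\log(1/\epsilon)+C\log(2+R)$ for some $C$ that depends only on the parameters, which proves \eqref{eq:Q}.

Each comparison takes at most $14$ pulses, each test takes $4$ more, and the final step takes $2$. A pass thus has at most $20q$ pulses, all of length at most $H$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:iff}}\label{ap:iff}
The negative statements rest on a dynamic version of the familiar scaling symmetry of networks with a homogeneous activation function.

\begin{lemma}\label{lem:twin}
Let \eqref{eq:ss} hold with $c>1$, allowing $x_1=\infty$. Consider a circuit with a hidden neuron for which $|\bar J^\ell_k|\leq x_1$ in all states and settings. Define a second circuit as follows. For the memristors into this neuron, replace $W_e$ by $cW_e$. For those out of it, replace $W_e$ by $x\mapsto W_e(x/d)/d$ and $\varphi_e(0)$ by $d\varphi_e(0)$. If both circuits satisfy Assumption~\ref{as:W} and $M$ is realizable in both, then Problem~\ref{pr:write} has no solution for $\epsilon<(c-1)a/2$.
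\end{lemma}

\begin{proof}
Let $T$ multiply the fluxes of the outgoing memristors by $d$ and fix the others. Compare the first circuit in state $\varphi$ with the second in state $T\varphi$, under the same setting. In the second circuit, $\bar J^\ell_k$ is multiplied by $c$, so $P^\ell_k$ is multiplied by $d$. The outgoing memductances are divided by $d$, so the currents through them are the same. All other neuron voltages, including $y$, thus agree, and $T$ maps trajectories to trajectories.

A controller therefore applies the same pulses to both circuits. When it stops, an incoming memductance equals some $w\geq a$ in the first circuit and $cw$ in the second. These values differ by more than $2\epsilon$, so they are not both within $\epsilon$ of the target.
\end{proof}

\emph{Statement 1.} Let \eqref{eq:ss} hold with $c>1$. Then $d>1$, as $\sigma$ is strictly increasing. Take $a=1/(2cd)$, $b=2cd$, $M=\mathbf 1$ and $\bar u=x_1/(2dn_0)$. Let each $W_e$ be strictly increasing and $(\beta/c)$-Lipschitz, with range $(1/(2c),2d)$. Then $|\bar J^1_1|\leq x_1$. The modified functions for neuron $(1,1)$ are $\beta$-Lipschitz, with ranges $(1/2,2cd)$ and $(1/(2cd),2)$. All three ranges contain $1$ and lie in $[a,b]$, so Lemma~\ref{lem:twin} applies.

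\emph{Statement 2, necessity.} Suppose that $x_0=\infty$, or that $z^\ell_k(M)<x_0<\infty$ for some hidden neuron. In the first case, choose any hidden neuron. In the second case, $z^\ell_k$ is continuous at $M$. Indeed, for $\bar u<\infty$ the supremum is attained with $u=\bar u\mathbf 1$ and all switches closed. For $\bar u=\infty$, finiteness of $z^\ell_k(M)$ forces $\ell\geq2$ and $\sup\sigma<\infty$. The supremum is then obtained by closing all switches and replacing every $P^1_j$ by $\sup\sigma$.

Choose $c=d>1$ so close to $1$ that $[M_e/c^3,c^3M_e]\subset[a,b]$ for all $e$ and $z^\ell_k(c^2M)\leq x_0/c$. Then \eqref{eq:ss} holds with $x_1=x_0/c$. Let each $W_e$ be strictly increasing and $(\beta/c)$-Lipschitz, with range $(M_e/c^2,c^2M_e)$. By monotonicity, $|\bar J^\ell_k|\leq x_1$. The modified ranges $(M_e/c,c^3M_e)$ and $(M_e/c^3,cM_e)$ contain $M_e$, so Lemma~\ref{lem:twin} applies again.

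\emph{Statement 2, sufficiency.} We first raise the memductances until they can be identified, and then write them one at a time. If $\bar u=\infty$, we use the amplitude $1$ wherever a path is driven with amplitude $\bar u$, and we define $\pl,\pu,A$ accordingly. Lemma~\ref{lem:probe} remains valid for all settings $s_1,s_2$ that meet its condition on the switches.

\emph{Step 1: measurable quantities.} Let $s^\ell_x$ be the setting with $u=x\mathbf 1$ in which exactly the switches in layers $1,\ldots,\ell$ are closed. Consider the following continuous functions of $w\in[a,b]^\cE$, for rational $0<x'\leq x<\bar u$:
\begin{itemize}
\item the ratios $P^\ell_k(w,s)/P^\ell_k(w,s^\ell_x)$, where $(\ell,k)$ is hidden, $s$ has input $x'\mathbf 1$, and all switches in layers $\ell+1,\ldots,L$ are open in $s$;
\item the outputs $P^L_k(w,s)$, where $s$ has input $x\mathbf 1$.
\end{itemize}
Enumerate them as $F_1,F_2,\ldots$. Each ratio lies in $[0,1]$, and its denominator is at least the known number $P^\ell_k(a\mathbf 1,s^\ell_x)>0$. Each output lies in a known bounded interval. By bisection, using Lemma~\ref{lem:probe} or threshold comparisons, each $F_n(W(\varphi))$ can thus be measured non-invasively with any accuracy.

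\emph{Step 2: uniqueness.} Put $w^*_e=\sup W_e$. As $M$ is realizable and $W_e$ is strictly increasing, $w^*\geq\lambda M$ for some $\lambda>1$. By monotonicity, $z^\ell_k(w^*)\geq\lambda z^\ell_k(M)$. Since $z^\ell_k(M)$ is positive and at least $x_0$, and $x_0<\infty$, we obtain
\begin{equation}\label{eq:zstar}
z^\ell_k(w^*)>x_0\quad\text{for every hidden neuron.}
\end{equation}
We claim that $F_n(w)=F_n(w^*)$ for all $n$ implies $w=w^*$. By continuity, the equalities extend to real $x$ and $x'$. Suppose that $w$ and $w^*$ agree in the layers before $\ell$, and let $(\ell,k)$ be hidden. Equality of the ratios gives
\[
P^\ell_k(w,s)=d\,P^\ell_k(w^*,s),\qquad d=\frac{P^\ell_k(w,s^\ell_x)}{P^\ell_k(w^*,s^\ell_x)}>0 .
\]
Taking $s=s^\ell_{x'}$ shows that $d$ does not depend on $x$.

Next take $s=s^{\ell-1}_{x'}+e$ with $e=(\ell,k,j)$. This gives $\sigma(w_ep)=d\,\sigma(w_e^*p)$, where $p>0$ is the common value of $P^{\ell-1}_j$. As $x'\to0$, we have $p\to0$, and $\sigma'(0)>0$ yields $w_e=dw^*_e$. This holds for every $j$. Taking $s=s_x^\ell$ and varying $x$ now gives $\sigma(dJ)=d\,\sigma(J)$ for all $0<J<z^\ell_k(w^*)$. If $d\neq1$, then $\sigma$ is linear on this interval by Remark~\ref{rem:lin}, contradicting \eqref{eq:zstar}. So $d=1$, and $w$ and $w^*$ agree in layer $\ell$.

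Finally, for $e$ in layer $L$, the output under $s^{L-1}_x+e$ gives $\sigma(w_ep)=\sigma(w^*_ep)$ for some $p>0$. This proves the claim.

\emph{Step 3: identification.} In round $i=1,2,\ldots$, increase every flux by at least $1$, using $\Psi_{e,s}^{1/\pl}$ with $s$ as in Section~\ref{sec:writing}. The resulting memductance vectors $w^{(i)}$ converge to $w^*$. In the same round, measure $F_1,\ldots,F_i$ with accuracy $1/i$. Let $\mathcal K_i$ be the set of all $w\in[a,b]^\cE$ that match these measurements within $1/i$. This set is known to the controller and contains $w^{(i)}$.

For $w\in\mathcal K_i$ and $n\leq i$, we have $|F_n(w)-F_n(w^{(i)})|\leq2/i$. By Step 2, any sequence whose $i$-th term lies in $\mathcal K_i$ therefore has $w^*$ as its only limit point. By compactness, the diameter of $\mathcal K_i$ tends to zero. For any prescribed $\zeta_0>0$, the controller can thus stop these rounds as soon as the diameter is at most $\zeta_0$. It then knows all memductances within $\zeta_0$.

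\emph{Step 4: writing.} Let $\delta>0$. By strict monotonicity and compactness, there is an $\omega(\delta)>0$ such that increasing one entry of $w\in[a,b]^L$ by at least $\delta/4$, within $[a,b]$, increases $G_L(\bar u;w)$ by at least $\omega(\delta)$. Suppose that all memductances other than that of $e$ have estimates in $[a,b]$ with error at most $\zeta$, where $A\zeta<\omega(\delta)$.

Take a complete path through $e$ and let $m\in[a,b]$. Compare the output of the path with the value of $G_L$ computed from the estimates, with $m$ in the position of $e$. By \eqref{eq:A}, the bit is $1$ if $w_e\geq m+\delta/4$ and $0$ if $w_e\leq m-\delta/4$. It is thus a $(\delta/4)$-sign of $w_e-m$. For $m\notin[a,b]$, the sign is known. With this in place of both tests, the argument in Appendix~\ref{ap:write} shows that one pass of Algorithm~\ref{alg} writes $e$ with accuracy $\delta$. Afterwards, $M_e$ serves as its estimate.

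It remains to choose the tolerances. Put $\zeta_N=\epsilon$ and, for $n=N,\ldots,1$, choose $0<\zeta_{n-1}\leq\zeta_n$ with $A\zeta_{n-1}<\omega(\zeta_n)$. Run Step 3 with this $\zeta_0$, and then write the $n$-th memristor with $\delta=\zeta_n$, for $n=1,\ldots,N$. Before the $n$-th pass, all estimates have error at most $\zeta_{n-1}$, as required. At the end, $\|W(\varphi)-M\|\leq\epsilon$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:robust}}\label{ap:robust}
We run Algorithm~\ref{alg} with $\delta_L$ replaced by $\max\{\rho\epsilon,\Gamma\nu/A\}$. If $\nu\leq A\rho/\Gamma$, this number is at most $\rho$. In layer $L$, the proof of Lemma~\ref{lem:test} needs only $\xi$-signs of an output minus a threshold, where $\xi=A\delta_L/\Gamma\geq\nu$. The $\nu$-comparator provides these. It remains to replace the experiment of Lemma~\ref{lem:probe} in the pass for a memristor $e=(\ell,k,j)$ with $\ell<L$.

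\emph{Calibration.} Define the probe $e'$ and the function $Y$ as in Lemma~\ref{lem:probe}, for the state at the start of this pass. The probe still has its initial flux, because its layer has not yet been written. By strict monotonicity, and by compactness in the other memductances on the path, $Y(1)-Y(-1)\geq2g$. Here $g>0$ can be chosen to depend only on the circuit and the parameters. Put
\[
\nu_0=\min\{g/6,\;A\rho/\Gamma\}.
\]
Let $s'$ be a path setting to neuron $(\ell,k)$ with amplitude $\bar u$. The map $\Psi^{1/\pl}_{e',s'}$ and its inverse shift the probe by $\pm D_0$, where $1\leq D_0\leq\pu/\pl$. So $Y_\pm=Y(\pm D_0)$ can be sampled non-invasively. Their mean $\theta^*\in[0,\pu]$ satisfies $Y_-+g\leq\theta^*\leq Y_+-g$.

Bisect $[0,\pu]$ as follows. At the midpoint $\theta$, compare $Y_+$ with $\theta+2\nu$, and $Y_-$ with $\theta-2\nu$.
\begin{itemize}
\item If the first bit is $0$, then $\theta\geq Y_+-3\nu\geq\theta^*+g/2$. Keep the lower half.
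\item Otherwise, if the second bit is $1$, then $\theta\leq Y_-+3\nu\leq\theta^*-g/2$. Keep the upper half.
\item In the remaining case, stop. Then $Y_-\leq\theta-\nu$ and $\theta+\nu\leq Y_+$.
\end{itemize}
The interval always contains $\theta^*$, so the search stops at the latest when its length is less than $g$. The number of comparisons is therefore bounded independently of $\epsilon$ and $\nu$. Since $Y$ is strictly increasing, for the final $\theta$ every $\nu$-sign of $Y(x)-\theta$ is a $D_0$-sign of $x$.

\emph{Accumulation.} Suppose that, within $\textsc{Test}(t,m)$, a $\xi$-sign of $v_1-rv_2$ is needed. With $K=A\beta\pu$, put
\[
h=\min\Big\{1,\frac{\xi}{2K}\Big\},\qquad n=\Big\lceil\frac{2\pu}{\pl\,h\,\xi}\Big\rceil,
\]
and define $\Theta$ and $D$ as in Lemma~\ref{lem:probe} for this $h$. Apply $\Theta$ exactly $n$ times. As $D$ does not depend on the flux of the probe, this shifts the probe by $nD$.

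Next apply the inverse of the trial map $\Psi^t_{e,s}$. The state now differs from that at the start of the pass only in the probe, so we can compare $Y(nD)$ with $\theta$. Finally, apply $\Psi^t_{e,s}$ again and then $\Theta^{-n}$, which makes the experiment non-invasive.

The bit obtained is a $D_0$-sign of $nD$. Since $D_0/(nh)\leq\xi/2$, it is a $(\xi/2)$-sign of $D/h$. By \eqref{eq:D}, it is a $\xi$-sign of $v_1-rv_2$, obtained with one comparison. The proof of Theorem~\ref{thm:write} now applies, with one calibration added to each such pass. Since $\xi=A\delta_\ell/\Gamma$ is proportional to $\epsilon$, we have $n=O(\epsilon^{-2})$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{Chua} L. O. Chua, ``Memristor---the missing circuit element,'' \emph{IEEE Trans. Circuit Theory}, vol.~18, no.~5, pp.~507--519, 1971.
\bibitem{Bayat} F. Merrikh Bayat \emph{et al.}, ``Implementation of multilayer perceptron network with highly uniform passive memristive crossbar circuits,'' \emph{Nature Communications}, vol.~9, art.~2331, 2018.
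\bibitem{Alibart} F. Alibart, L. Gao, B. D. Hoskins, and D. B. Strukov, ``High precision tuning of state for memristive devices by adaptable variation-tolerant algorithm,'' \emph{Nanotechnology}, vol.~23, art.~075201, 2012.
\bibitem{HWB24} H. M. Heidema, H. J. van Waarde, and B. Besselink, ``Learning in memristive electrical circuits,'' arXiv:2409.15136, 2024.
\bibitem{HWB25} H. M. Heidema, H. J. van Waarde, and B. Besselink, ``Learning in memristive neural networks,'' arXiv:2507.15324, 2025.
\bibitem{Sussmann} H. J. Sussmann, ``Uniqueness of the weights for minimal feedforward nets with a given input-output map,'' \emph{Neural Networks}, vol.~5, no.~4, pp.~589--593, 1992.
\bibitem{Fefferman} C. Fefferman, ``Reconstructing a neural net from its output,'' \emph{Rev. Mat. Iberoamericana}, vol.~10, no.~3, pp.~507--555, 1994.
\bibitem{VB} V. Vla\v{c}i\'c and H. B\"olcskei, ``Affine symmetries and neural network identifiability,'' arXiv:2006.11727, 2020.
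\bibitem{VH} M. Vanelli and J. M. Hendrickx, ``Local identifiability of networks with nonlinear node dynamics,'' arXiv:2412.08472.
\bibitem{NV} Q.-B. Nguyen and T.-S. Vu, ``Blind directions of physical learning networks: where to measure and what to measure,'' arXiv:2609.06582, 2026.
\bibitem{HH} P. Horowitz and W. Hill, \emph{The Art of Electronics}, 3rd ed. Cambridge University Press, 2015.
\bibitem{BY} J. L. Bentley and A. C.-C. Yao, ``An almost optimal algorithm for unbounded searching,'' \emph{Inform. Process. Lett.}, vol.~5, no.~3, pp.~82--87, 1976.
\bibitem{TM} S. Tatikonda and S. Mitter, ``Control under communication constraints,'' \emph{IEEE Trans. Automat. Control}, vol.~49, no.~7, pp.~1056--1068, 2004.
\end{thebibliography}

\end{document}
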